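\documentclass[12pt,letterpaper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\cum}{\mathrm{cum}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf HAC Estimation after the LASSO:\\ Dimension-Free Bandwidths and Minimax Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
High-dimensional Granger causality tests rely on a heteroskedasticity and autocorrelation consistent (HAC) estimator computed from LASSO residuals. Known error bounds multiply the LASSO error by the bandwidth, which suggests that the bandwidth should shrink as covariates are added. We show that this factor disappears once the scores are demeaned, even for heavy-tailed $\tau$-mixing data. The covariates have a different cost. With $T$ observations, $p$ covariates, sparsity $s$, and spectral smoothness $\varsigma$, no function of the LASSO residuals estimates the long-run variance faster than $(s\log p/T)^{1/2}$. The minimax rate over all estimators is
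\[
T^{-\varsigma/(2\varsigma+1)}+(s\log p/T)^{(4\varsigma+1)/(4\varsigma+2)}.
\]
We attain it with a debiased HAC estimator that uses the classical bandwidth, needs eight moments, and adapts to $s$. Hence the low-dimensional rate survives if and only if $s\log p\lesssim T^{(2\varsigma+1)/(4\varsigma+1)}$.
\end{abstract}

\section{Introduction}

Empirical work in macroeconomics and finance often tests whether one series helps to predict another while controlling for hundreds of further series. Such a test has two ingredients: a debiased LASSO estimate of a coefficient, and a HAC estimate of its long-run variance $\Xi$. The first ingredient has a well-developed optimality theory.\footnote{See \cite{zz}, \cite{vdg}, and \cite{jm} for the estimator, and \cite{cg} for lower bounds, all with independent data.} For the second, we are aware only of upper bounds.

In a regression of fixed dimension, using residuals in place of errors costs nothing to first order; see \cite{andrews}. If the spectral density has smoothness $\varsigma$, the bandwidth $M\sim T^{1/(2\varsigma+1)}$ gives the optimal rate $T^{-\varsigma/(2\varsigma+1)}$.\footnote{The rate goes back to \cite{parzen} and the lower bound to \cite{samarov}.} \cite{bgs}, henceforth BGS, study the HAC estimator based on sparse-group LASSO (sg-LASSO) residuals. Their bound contains the term $Ms\sqrt{\log p/T}$, and they infer that the bandwidth should be adjusted for the dimension, the tails, and the persistence of the data. \cite{asw} prove consistency under near-epoch dependence, again under conditions that tie the bandwidth to the sparsity and the penalty. Residual-based estimators remain the standard choice; see, e.g., \cite{bodelet} and \cite{yu}. An upper bound, however, cannot show that the effect is real. How accurately can $\Xi$ be estimated, and does the bandwidth need to depend on $p$ at all?

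In this paper, we answer both questions. First, under the conditions that BGS impose for their central limit theorem, the demeaned HAC estimator is within $O_P(s\log p/\sqrt T)$ of the infeasible estimator that uses the true errors. This holds for every bandwidth, including $M\sim T$. Second, the residuals lose information that no bandwidth can restore: every estimator computed from them has a worst-case error of order at least
\[
\eps=\sqrt{s\log p/T}.
\]
Third, and this is our main result, much of the loss can be recovered from the lagged covariances between the score and the covariates, including the covariates that the LASSO discards. The minimax rate is
\begin{equation}\label{eq:rate}
r_T=T^{-\varsigma/(2\varsigma+1)}+\eps^{(4\varsigma+1)/(2\varsigma+1)},
\end{equation}
with no logarithmic gap between the bounds. For example, let $\varsigma=2$ and $s=T^{2/5}$, let $p$ be polynomial in $T$, and ignore logarithms. The BGS bound at its best bandwidth is then no better than $T^{-1/15}$, residual-based estimators cannot beat $T^{-3/10}$, and our estimator attains the low-dimensional rate $T^{-2/5}$.

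Several ingredients are borrowed. Correcting a plug-in estimator along an estimated direction is the principle of debiased machine learning; see \cite{cns}. Our pilot estimator combines iterative thresholding with median-of-means gradients, as in \cite{ddd} and \cite{llc}. We threshold bands of lags in the manner of wavelet shrinkage; see \cite{dj}. The lower bound uses a mixture over sparse supports, as in \cite{cg} and \cite{vg}. With independent data such mixtures give the order $\eps^2$. The larger second term in \eqref{eq:rate} comes from serial dependence.

Section~\ref{sec:main} treats the plug-in estimator, the lower bounds, and the debiased estimator. Section~\ref{sec:tools} gives two tools: a Fuk--Nagaev inequality for quadratic forms, and a method for finding a debiasing direction that is not sparse. Section~\ref{sec:conclusion} concludes. All proofs are in the appendix.

\paragraph{Notation:} We write $[p]=\{1,\dots,p\}$, $|\cdot|_q$ for the $\ell_q$ norm, $\|\cdot\|_q$ for the $L_q$ norm, and $e_1$ for the first coordinate vector. The soft-thresholding map $S_h$ sends each coordinate $z$ to $\mathrm{sign}(z)(|z|-h)_+$. A bar denotes a sample mean. The symbols $\lesssim$ and $\sim$ hide constants that do not depend on $T,p,s,M$. For a $\sigma$-algebra $\mathcal M$ and a random vector $\xi$, let $\tau(\mathcal M,\xi)=\E\sup_f|\E(f(\xi)|\mathcal M)-\E f(\xi)|$, where $f$ ranges over functions that are $1$-Lipschitz for $|\cdot|_1$. For a stationary process with past $\mathcal M_0=\sigma(\xi_t:t\le0)$, the $\tau$-mixing coefficient is
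\[
\tau_k=\sup_{j\geq1}\ \sup_{k\le t_1<\dots<t_j}\ j^{-1}\tau(\mathcal M_0,(\xi_{t_1},\dots,\xi_{t_j})),
\]
and $\beta^{\rm mix}_k$ is the usual $\beta$-mixing coefficient.

\section{HAC estimation with high-dimensional residuals}\label{sec:main}

Consider a stationary linear projection model
\[
y_t=x_t^\top\beta+u_t,\qquad \E[u_tx_t]=0,\qquad t\in[T],
\]
where $x_t\in\R^p$, $p\geq2$, may contain lags of $y_t$ and of other series. Put
\[
\Sigma=\E[x_tx_t^\top],\qquad\theta=\Sigma^{-1}e_1,\qquad v_t=x_t^\top\theta,\qquad V_t=u_tv_t .
\]
The asymptotic variance of the debiased estimator of $\beta_1$ is $\Xi=\sum_{k\in\Z}\Cov(V_0,V_k)$. We treat one coefficient here and return to groups in Section~\ref{sec:granger}.

For lag weights $\omega:\Z\to[-1,1]$ and two series observed on a set $I$ of $n$ consecutive dates, define
\[
H_\omega(U,W)=\frac1n\sum_{t,t'\in I}\omega(t'-t)(U_t-\bar U)(W_{t'}-\bar W),\qquad
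L_\omega(U,W)=\sum_{k\in\Z}\omega(k)\Cov(U_0,W_k).
\]
We write $H$ when $\omega(k)=K(k/M)$ for a kernel $K$ and a bandwidth $M$, and $L$ when $\omega\equiv1$. Given estimators $\hat\beta$ and $\hat\theta$, put $\hat u_t=y_t-x_t^\top\hat\beta$, $\hat v_t=x_t^\top\hat\theta$, and $\hat V_t=\hat u_t\hat v_t$. The plug-in estimator and the infeasible estimator are
\[
\hat\Xi=H(\hat V,\hat V)\qquad\text{and}\qquad\tilde\Xi=H(V,V).
\]

\subsection{Plug-in estimator}

In this subsection $I=[T]$, and $\hat\beta,\hat\theta$ may be computed from the same observations. We say that a family of stationary series \emph{has exponent $\kappa$} if, for some $q>2$ and $a>(q-1)/(q-2)$, its members have uniformly bounded $L_q$ norms, satisfy $\tau_k\lesssim k^{-a}$ uniformly, and
\[
\kappa=\frac{(a+1)q-1}{a+q-1}.
\]

\begin{assumption}[Plug-in]\label{as:plug}
(i) The series $u_tx_{t,j}$, $j\in[p]$, and $v_tx_{t,j}$, $j\neq1$, have exponent $\kappa$, and the series $x_{t,j}x_{t,l}$, $j,l\in[p]$, have exponent $\mu$. (ii) With
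\[
\lambda=\Big(\frac{p}{T^{\kappa-1}}\Big)^{1/\kappa}\vee\sqrt{\frac{\log p}{T}},\qquad
\lambda'=\Big(\frac{p^2}{T^{\mu-1}}\Big)^{1/\mu}\vee\sqrt{\frac{\log p}{T}},
\]
the quantities $|\theta|_1$, $s\lambda'$, and $\sqrt Ts\lambda^2$ are bounded. (iii) $|\hat\beta-\beta|_1+|\hat\theta-\theta|_1=O_P(s\lambda)$.
\end{assumption}

In the absence of approximation error, Assumption~\ref{as:plug} follows from the hypotheses of the debiased central limit theorem of BGS, their Theorem 2.1. Part (iii) is their rate for the sg-LASSO and the nodewise LASSO. Their hypotheses also give $\lambda\sim\sqrt{\log p/T}$ and $s\log p/\sqrt T\to0$.

\begin{theorem}\label{thm:plug}
Suppose that Assumption~\ref{as:plug} holds and that $K$ is a positive definite function with $K(0)=1$. Then, for every nonrandom sequence of bandwidths,
\[
\hat\Xi-\tilde\Xi=O_P(\sqrt Ts\lambda^2).
\]
\end{theorem}

The Bartlett, Parzen, and quadratic spectral kernels qualify. Under the BGS conditions the bound is $s\log p/\sqrt T$, which is also the order of the remainder in their central limit theorem. So the HAC step needs no further restriction on the dimension, the tails, or the persistence.

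The BGS estimator does not demean the scores. For the three kernels above, this changes $\hat\Xi^{1/2}$ by at most a constant times $\sqrt M\,|T^{-1}\sum_t\hat V_t|$. By the first-order conditions of the sg-LASSO with a penalty of order $\lambda$, the change is $O_P(\sqrt M\lambda)$. Demeaning can therefore be omitted when $M\lambda^2\to0$.

\subsection{Lower bounds}

To speak of optimal rates, we fix a class of distributions. Put $Z_t=(y_t,x_t^\top)^\top$. Let $\mathcal U$ be the set of series $U_t=(a^\top Z_t)(b^\top Z_t)$ with $|a|_2,|b|_2\le1$. Fix $\varsigma>1/2$ and $D\geq2$.

\begin{assumption}[Data]\label{as:data}
The process $(Z_t)$ is strictly stationary, and for all $U,W\in\mathcal U$:
\begin{enumerate}
\item[(i)] $\E U_0^4\le D$;
\item[(ii)] $\sum_k(1+|k|)^\varsigma|\Cov(U_0,W_k)|\le D$;
\item[(iii)] $\sum_{k,l,t}|\cum(U_0,W_k,U_t,W_l)|\le D$.
\end{enumerate}
In addition:
\begin{enumerate}
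\item[(iv)] for each $k\geq\sqrt T$, the process $(Z_t)$ has $\beta_k^{\rm mix}\le D/k$ or $\tau_k\le D/k^5$;
\item[(v)] the eigenvalues of $\Sigma$ are at least $1/D$, and $\beta$ and $\theta$ each have at most $s$ nonzero entries.
\end{enumerate}
\end{assumption}

Let $\mathcal P$ be the class of laws satisfying Assumption~\ref{as:data}. Condition (i) asks for eight moments. Conditions (ii) and (iii) are the smoothness and cumulant conditions of \cite{andrews}, imposed in every direction. Condition (iv) restricts only very long lags and serves only for sample splitting. Since the conditions of BGS are coordinatewise, neither set of assumptions contains the other.

\begin{assumption}[Dimensions]\label{as:dim}
For some $\delta>0$, we have $T^\delta\le p\le\exp(T^{1/3})$, $s\log p\le T^{1-\delta}$, and $1\le s\le p^{1/2-\delta}$.
\end{assumption}

The condition $s\le p^{1/2-\delta}$ is needed only for the minimax lower bound.

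Recall that the sg-LASSO minimizes $T^{-1}\sum_t(y_t-x_t^\top b)^2+2\lambda_1\Omega(b)$, where $\Omega(b)=\alpha|b|_1+(1-\alpha)\sum_G|b_G|_2$, $\alpha\in[0,1]$, and the groups $G$ partition $[p]$. Let $\bar G$ be the largest group size. The nodewise LASSO regresses $x_{t,1}$ on the other covariates with the penalty $2\lambda_2|\gamma|_1$. It sets $\hat\theta=(1,-\hat\gamma^\top)^\top/\hat\sigma^2$, where $\hat\sigma^2$ is the mean squared residual plus $\lambda_2|\hat\gamma|_1$. We call an estimator \emph{residual-based} if it is a function of $\hat\beta$, $\hat\theta$, and $(\hat u_t,\hat v_t)_{t\in[T]}$, obtained from these fits with penalties $\lambda_1,\lambda_2\geq2(\bar G\log p/T)^{1/2}$. This covers any kernel, any prewhitening of the scores, and any bandwidth computed from the residuals.

\begin{theorem}\label{thm:lower}
Suppose that Assumption~\ref{as:dim} holds and that $D$ exceeds a constant depending only on $\varsigma$. There exists $c>0$ such that, for all large $T$:
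\begin{enumerate}
\item[(i)] every residual-based estimator $\Xi^\dagger$ satisfies $\sup_{P\in\mathcal P}P(|\Xi^\dagger-\Xi|\geq c\eps)\geq1/3$;
\item[(ii)] every estimator $\Xi^\dagger$ satisfies $\sup_{P\in\mathcal P}P(|\Xi^\dagger-\Xi|\geq cr_T)\geq1/3$.
\end{enumerate}
\end{theorem}

Both bounds hold even if $\Sigma$ is known to be the identity and the data are sub-Gaussian. The reason for (i) is that $\beta$ minimizes the variance of the residual, but not the long-run variance of the score. An error in $\hat\beta$ therefore has a first-order effect.

The exponent in (ii) has a similar explanation. A coefficient vector of norm $\eps$ can be hidden among the $p$ covariates. So can a cross-covariance with the same covariates that is spread over $m$ lags and sums to $\eps\sqrt m$. Smoothness permits this as long as $\eps\sqrt m\lesssim m^{-\varsigma}$. Together, the two perturbations move $\Xi$ by their product, $\eps^2\sqrt m$.

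\subsection{Debiased HAC estimator}

We now estimate the first-order effect and remove it. The first $N$ observations form an auxiliary sample, where $T/\log T\le N\le T/2$. Let $A$ be a tuning constant, and put
\[
\lambda_N=\sqrt{\log p/N},\qquad\eps_N=\sqrt s\,\lambda_N,\qquad J=\lceil D^2\log T\rceil,\qquad R=2\lceil8\log p\rceil+1.
\]
Steps 1--3 below use successive disjoint folds of the auxiliary sample, of total length at most $N$. Each fold is cut into $2R$ stretches of equal length, and any remainder is dropped. The $R$ odd-numbered stretches are its \emph{blocks}. The \emph{median} of a statistic on a fold is the coordinatewise median of its values on the blocks.

\emph{Step 1: pilot estimators.} Use $J$ folds, the $i$th of length $\lfloor N/(6(J+1-i)^2)\rfloor$. Starting from $b_0=0$, let $f_i$ be the median on fold $i$ of the sample mean of $x_t(y_t-x_t^\top b_{i-1})$, and set
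\[
b_i=S_{h_i}(b_{i-1}+f_i/D),\qquad h_i=A(J+1-i)\lambda_N .
\]
Put $\hat\beta=S_{\lambda_N}(b_J)$. Compute $\hat\theta$ in the same way, with $e_1-x_tx_t^\top b_{i-1}$ in place of $x_t(y_t-x_t^\top b_{i-1})$.

\emph{Step 2: gradients.} Use one fold of length $\lfloor N/3\rfloor$. Put $F_{1,t}=x_t\hat v_t$ and $F_{2,t}=x_t\hat u_t$. Divide the lags into bands by $\omega_l(k)=\mathbf 1\{2^l\le1+|k|<2^{l+1}\}$. For $i=1,2$, let $\tilde g_{i,l}\in\R^p$ be the median of $H_{\omega_l}(F_i,\hat V)$, and set
\[
\hat g_i=\sum_{l\geq0:\ 2^l\le\sqrt T}S_{A2^{l/2}\lambda_N}(\tilde g_{i,l}).
\]

\emph{Step 3: directions.} Use $J$ folds of length $\lfloor N/(3J)\rfloor$, and put $\nu=A\sqrt J\lambda_N$. Starting from $w_i^0=0$, let $q_i^j$ be the median on fold $j$ of the sample mean of $x_tx_t^\top w_i^{j-1}$, and set
\[
w_i^j=w_i^{j-1}+D^{-1}S_{(2j-1)\nu}(\hat g_i-q_i^j),\qquad \hat w_i=w_i^J.
\]

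\emph{Step 4: correction.} On the main sample $I=\{N+1,\dots,T\}$, compute
\[
\check\Xi=H(\hat V,\hat V)-2\hat w_1^\top\bar F_2+2\hat w_2^\top(e_1-\bar F_1).
\]
In the next theorem, $\hat\Xi$ and $\tilde\Xi$ are also computed on the main sample, and $\hat\Xi$ uses the pilots of Step 1.

\begin{theorem}\label{thm:upper}
Suppose that Assumption~\ref{as:dim} holds and that $A$ exceeds a constant depending only on $D$. Let $K:\R\to[-1,1]$ be even, vanish outside $[-1,1]$, and satisfy $|1-K(x)|\lesssim|x|^\varsigma$. For $1\le M\le T/2$, put $\rho_M=\sqrt{M/T}+M^{-\varsigma}$. Then, uniformly over $\mathcal P$,
\[
\tilde\Xi-\Xi=O_P(\rho_M),\qquad\hat\Xi-\tilde\Xi=O_P(\eps_N),
\]
and
\[
\check\Xi-\tilde\Xi=O_P\Big(T^{-1/2}+\eps_N\rho_M+\eps_N^{(4\varsigma+1)/(2\varsigma+1)}\Big).
\]
In particular, if $N\sim T$ and $M\sim T^{1/(2\varsigma+1)}$, then $\check\Xi-\Xi=O_P(r_T)$.
\end{theorem}

The Parzen kernel is allowed when $\varsigma\le2$, and the truncated kernel is allowed for every $\varsigma$. Theorems~\ref{thm:lower} and~\ref{thm:upper} show that $r_T$ is the minimax rate over $\mathcal P$. It equals the low-dimensional rate if and only if
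\[
s\log p\lesssim T^{(2\varsigma+1)/(4\varsigma+1)}.
\]
The threshold is $T^{3/5}$ for $\varsigma=1$ and $T^{5/9}$ for $\varsigma=2$. It always exceeds the $\sqrt T$ threshold of the debiased central limit theorem. If $s\log p$ is of smaller order than the threshold, we can let $N/T\to0$ slowly and still have $\check\Xi-\tilde\Xi=o_P(T^{-\varsigma/(2\varsigma+1)})$. Sample splitting then costs nothing to first order.

The optimal bandwidth involves neither $p$ nor $s$, and Steps 1--3 use neither $s$ nor $\varsigma$. Since the lower bound is proved for sub-Gaussian data, moments beyond the eighth do not improve the rate.

\subsection{Granger causality tests}\label{sec:granger}

A Granger causality test concerns a group $G$ of coefficients of fixed size, with long-run variance matrix $\Xi_G$. Theorem~\ref{thm:plug} extends to each entry of $\Xi_G$ by the Cauchy--Schwarz inequality for $H$. Theorem~\ref{thm:upper} holds, with the same proof, when $e_1$ is replaced by any unit vector supported on $G$ and the rows of $\Sigma^{-1}$ indexed by $G$ are $s$-sparse. The entries of $\Xi_G$ then follow by polarization.

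Under the BGS conditions, the debiased estimator equals its infeasible counterpart up to $o_P(T^{-1/2})$. Suppose that the normalized infeasible estimator and its HAC matrix converge jointly in distribution, and that the limiting matrix is almost surely nonsingular. By Theorem~\ref{thm:plug}, the feasible and infeasible Wald statistics then have the same limit. In particular, the fixed-$b$ critical values of \cite{kv}, for which $M\sim T$, apply whenever they apply to the true scores.

Our optimality results concern the estimation of $\Xi$, which is the criterion used by BGS and by \cite{andrews}. We do not claim that $\check\Xi$ reduces size distortions. The plug-in estimator tracks the long-run variance of the fitted score, and that quantity can be a suitable studentizer in its own right.

\section{Fuk--Nagaev inequality and inversion without sparsity}\label{sec:tools}

With a positive definite kernel, a HAC estimator is the squared norm of a weighted sum of the scores, where the weights are vectors of bounded length. The bandwidth changes only the angles between these vectors. The following inequality does not depend on the angles. It extends Theorem 3.1 of BGS from sums to positive semidefinite quadratic forms, and its proof follows their blocking argument.

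\begin{theorem}\label{thm:fn}
Let $(\xi_{t,j})_{t\in\Z}$, $j\in[p]$, be centered series with exponent $\kappa$. There exist $c_1,c_2>0$, depending only on the moment and mixing constants, such that for all nonrandom vectors $\phi_1,\dots,\phi_T$ in a Euclidean space with $|\phi_t|_2\le1$, and all $z>0$,
\[
\Pr\Big(\max_{j\in[p]}\Big|\sum_{t=1}^T\xi_{t,j}\phi_t\Big|_2>z\Big)\le c_1pTz^{-\kappa}+c_1p\exp(-c_2z^2/T).
\]
\end{theorem}

The second tool solves $\Sigma w\approx g$ when $g$ is a gradient of the long-run variance. Nothing in our assumptions makes $\Sigma^{-1}g$ sparse. The methods of \cite{jm} and \cite{aiw} allow dense directions, but they need errors that are centered given the whole design. That fails when the regressors respond to past errors. Step 3 relies instead on a Richardson iteration with increasing thresholds.

\begin{theorem}\label{thm:inv}
Let $\Sigma$ be symmetric with eigenvalues in $[1/D,D]$, and put $\varrho=1-D^{-2}$. Let $g\in\R^p$, $w^0=0$, and
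\[
w^j=w^{j-1}+D^{-1}S_{(2j-1)\nu}(g-q^j),\qquad\text{where}\quad|q^j-\Sigma w^{j-1}|_\infty\le\nu,\quad j\in[J].
\]
Then $|w^J|_2\le D|g|_2$, and for all $\Delta\in\R^p$,
\[
|\Delta^\top(g-\Sigma w^J)|\le2J\nu|\Delta|_1+\varrho^J|g|_2|\Delta|_2.
\]
\end{theorem}

Each step multiplies $\Sigma$ by a single vector of bounded Euclidean norm. A fresh fold estimates this product well in the sup-norm, however dense the vector is.

\section{Conclusion}\label{sec:conclusion}

A large number of covariates is not a reason to shorten the HAC bandwidth. It does cause a first-order error in residual-based estimators of the long-run variance, and no bandwidth removes that error. A debiased estimator removes it and attains the minimax rate \eqref{eq:rate}. The construction is designed to establish this rate. Its tuning constants depend on $D$, and we have not studied its finite-sample performance. A version with data-driven thresholds and fewer folds would be useful in practice.

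\newpage
\appendix
\begin{center}{\LARGE\bf APPENDIX}\end{center}

\section{Proofs}

We use two published results.

\emph{Coupling.} Let $\mathcal M$ be a $\sigma$-algebra, $\xi$ an integrable random vector, and $\eta$ a uniform variable independent of $\mathcal M\vee\sigma(\xi)$. There is a vector $\xi^*$, measurable with respect to $\mathcal M\vee\sigma(\xi,\eta)$, that has the law of $\xi$, is independent of $\mathcal M$, and satisfies $\E|\xi-\xi^*|_1=\tau(\mathcal M,\xi)$; see \cite{dpr}. Alternatively, $\xi^*$ can be chosen so that $\Pr(\xi\neq\xi^*)$ equals the $\beta$-mixing coefficient between $\mathcal M$ and $\sigma(\xi)$; see \cite{berbee}. If we couple successive blocks using fresh uniform variables, each copy is independent of the earlier blocks and of their copies.

\emph{Independent sums.} Let $Y_i$ be independent centered random vectors, let $q>2$, and put $\sigma^2=\sum_i\E|Y_i|_2^2$. By \cite{el}, Theorem 3.1, there is a constant $C_q$, independent of the dimension, such that for all $z>0$,
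\begin{equation}\label{eq:el}
\Pr\Big(\Big|\sum_iY_i\Big|_2\geq2\sigma+z\Big)\le\exp\Big(-\frac{z^2}{3\sigma^2}\Big)+\frac{C_q}{z^q}\sum_i\E|Y_i|_2^q .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:plug}]
The matrix $(K((t-t')/M))_{t,t'\in[T]}$ is the Gram matrix of unit vectors $\phi_1,\dots,\phi_T$. For any series $U$ and any constant $c$,
\[
\|U\|_K:=H(U,U)^{1/2}=T^{-1/2}\Big|\sum_t(U_t-\bar U)\phi_t\Big|_2=T^{-1/2}\Big|\sum_t(U_t-c)(\phi_t-\bar\phi)\Big|_2 .
\]
Thus $\|\cdot\|_K$ is a seminorm. Take $c=\E U_0$ and note that $|\phi_t-\bar\phi|_2\le2$. Theorem~\ref{thm:fn}, with $z$ a large multiple of $T\lambda$ or of $T\lambda'$, gives
\[
\max_j\|ux_j\|_K+\max_{j\neq1}\|vx_j\|_K=O_P(\sqrt T\lambda),\qquad\max_{j,l}\|x_jx_l\|_K=O_P(\sqrt T\lambda').
\]
By \eqref{eq:cov} below, these series have uniformly summable autocovariances, so each has $\E\|\cdot\|_K\lesssim1$. Since $vx_1=\sum_j\theta_jx_jx_1$, $V=\sum_j\theta_jux_j$, and $|\theta|_1\lesssim1$, we also have $\|vx_1\|_K+\|V\|_K=O_P(1)$.

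Put $a=\hat\beta-\beta$ and $b=\hat\theta-\theta$. Then
\[
\hat V_t-V_t=-(a^\top x_t)v_t+u_t(b^\top x_t)-(a^\top x_t)(b^\top x_t).
\]
By the triangle inequality and $\sqrt T\lambda\gtrsim1$,
\begin{align*}
\|\hat V-V\|_K&\le|a|_1\max_j\|vx_j\|_K+|b|_1\max_j\|ux_j\|_K+|a|_1|b|_1\max_{j,l}\|x_jx_l\|_K\\
&=O_P\big(\sqrt Ts\lambda^2(1+s\lambda')\big).
\end{align*}
The result follows from $|\hat\Xi-\tilde\Xi|\le\|\hat V-V\|_K(2\|V\|_K+\|\hat V-V\|_K)$ and Assumption~\ref{as:plug} (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The submodel.} Let $G_t=(\tilde y_t,\tilde x_t^\top)^\top\in\R\times\R^{p-1}$ be a centered stationary Gaussian process with $\tilde x_t$ i.i.d.\ $N(0,I)$. Let $\zeta_t$ be i.i.d.\ uniform signs, independent of $G$. Put
\[
y_t=\zeta_t\tilde y_t,\qquad x_t=\zeta_t(1,\tilde x_t^\top)^\top .
\]
Then $\Sigma=I$, $\theta=e_1$, and $v_t=\zeta_t$. Observing the data is equivalent to observing $(\zeta_t,G_t)_{t\in[T]}$.

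Let $\psi(k)$ be the operator norm of $\Cov(G_0,G_k)$. Every law used below satisfies $\sum_k(1+|k|)^\varsigma\psi(k)\le C_\varsigma$ and $\psi(k)=0$ for $|k|\geq\sqrt T$. The second property gives Assumption~\ref{as:data} (iv). The signs cancel in every $U\in\mathcal U$, so $U_t$ is a product of two Gaussian variables with bounded means and variances. This gives (i). By the diagram formula, the joint cumulant of $r\in\{2,4\}$ such products is a sum of a bounded number of terms. Each term is a product of means and covariances, and the covariances form a connected graph on the $r$ products. Bound the covariances along a spanning tree by $\psi$, and the remaining factors by a constant. Summing over the dates gives (ii) and (iii) for $D$ large enough. The vector $\beta$ will always be $s$-sparse, so these laws belong to $\mathcal P$.

For $S\subset[p-1]$ with $|S|=s$, let $d_S=s^{-1/2}\mathbf 1_S$. Take numbers $c_0,\dots,c_m$ with $\sum_k|c_k|\le1/2$, and set $c_k=0$ for all other $k$. Let $P_{S,c}$ be the law under which $\tilde y_t$ is i.i.d.\ $N(0,1)$ and
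\[
\Cov(\tilde x_{t+k},\tilde y_t)=c_kd_S,\qquad k\in\Z .
\]
Put $C=(c_{t-t'})_{t,t'\in[T]}$ and $B_S=d_S\otimes C$. The Gaussian sample has covariance matrix $I+A_S$, where
\[
A_S=\begin{pmatrix}0&B_S^\top\\B_S&0\end{pmatrix}
\]
has operator norm at most $1/2$. The law is therefore well defined. Under it, $\beta=(0,c_0d_S^\top)^\top$ and $V_t=\tilde y_t-c_0d_S^\top\tilde x_t$, so
\begin{equation}\label{eq:xi}
\Xi=1-c_0^2-2c_0\sum_{k=1}^mc_k .
\end{equation}

\emph{Part (i).} Fix $S$, and let $P_\pm$ correspond to $m=1$, $c_0=\eps/4$, and $c_1=\pm1/4$. By \eqref{eq:xi}, the two values $\Xi_\pm$ differ by $\eps/4$.

Put $\ell=\sqrt{\log p/T}$. Given $\tilde y=(\tilde y_t)_{t\in[T]}$, the variable $T^{-1}\sum_t\tilde x_{t,j}\tilde y_t$ is Gaussian. Its variance is at most $|\tilde y|_2^2/T^2$, and its mean is $d_{S,j}\tilde y^\top C\tilde y/T$. Since $\tilde y^\top C\tilde y/T=c_0+O_P(T^{-1/2})$, all these means are bounded in absolute value by $\ell/4+o_P(\ell)$. By the union bound, all deviations from the means are at most $(3/2)\ell|\tilde y|_2/\sqrt T$, except with probability $2p^{-1/8}$. The sample means of $\tilde y_t$ and of each $\tilde x_{t,j}$ are $N(0,1/T)$. Hence, with probability tending to one under both laws,
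\[
\Big|\frac1T\sum_tx_ty_t\Big|_\infty<2\ell\qquad\text{and}\qquad\max_{j\neq1}\Big|\frac1T\sum_tx_{t,j}x_{t,1}\Big|<2\ell .
\]

Since $\Omega(b)\geq|b|_1/\sqrt{\bar G}$, zero is the unique solution of both penalized regressions on this event. So $\hat\beta=0$, $\hat\theta=e_1$, $\hat u_t=\zeta_t\tilde y_t$, and $\hat v_t=\zeta_t$. A residual-based estimator then equals a fixed function of $(\zeta_t,\tilde y_t)_{t\in[T]}$, which has the same law under $P_+$ and $P_-$. The open intervals of radius $\eps/8$ around $\Xi_+$ and $\Xi_-$ are disjoint, so this function misses one of them with probability at least $1/2$. This proves (i).

\emph{Part (ii).} It suffices to prove the bound for each term of $r_T$ separately. Let $P_0$ be the law with $G_t$ i.i.d.\ $N(0,I)$, for which $\Xi=1$. For a symmetric matrix $A$ of norm at most $1/2$, let $\Lambda_A$ be the density of $N(0,I+A)$ with respect to $N(0,I)$. Gaussian integration gives
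\begin{equation}\label{eq:det}
\E_0[\Lambda_A\Lambda_{A'}]=\det(I-AA')^{-1/2}.
\end{equation}
We also use Le Cam's bound. Let $Q$ be a mixture of laws that all have $|\Xi-1|\geq2r$. Then any estimator errs by at least $r$ with probability at least $\frac12-\frac14\sqrt{\chi^2(Q,P_0)}$, under $P_0$ or under one of those laws. Fix $\gamma\in(0,1/4]$ with $4\gamma^2\le\delta$.

For the second term of $r_T$, take
\[
m=\lfloor\eps^{-2/(2\varsigma+1)}\rfloor,\qquad c_0=\gamma\eps,\qquad c_1=\dots=c_m=\gamma\eps/\sqrt m .
\]
Then $m\le T^{1/(2\varsigma+1)}<\sqrt T$ and $\sum_kc_k\le2\gamma$. Moreover, $\sum_{k\geq1}(1+k)^\varsigma c_k\le2^\varsigma\gamma\eps m^{\varsigma+1/2}\le2^\varsigma\gamma$, as required. By \eqref{eq:xi},
\[
1-\Xi\geq2\gamma^2\eps^2\sqrt m\geq\gamma^2\eps^{(4\varsigma+1)/(2\varsigma+1)} .
\]

Let $Q$ be the uniform mixture of $P_{S,c}$ over $S$. The matrix $A_SA_{S'}$ is block diagonal, with blocks $B_S^\top B_{S'}$ and $B_SB_{S'}^\top$. Both blocks have the same nonzero eigenvalues as $(d_S^\top d_{S'})C^\top C$. Also $\mathrm{tr}(C^\top C)\le T\sum_kc_k^2=2\gamma^2s\log p$. By \eqref{eq:det} and the inequality $(1-x)^{-1}\le e^{2x}$ on $[0,1/2]$,
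\[
\E_0[\Lambda_{A_S}\Lambda_{A_{S'}}]=\det\Big(I-\frac{|S\cap S'|}{s}C^\top C\Big)^{-1}\le p^{4\gamma^2|S\cap S'|}.
\]
For independent uniform $S$ and $S'$, the overlap is hypergeometric. Its moment generating function is at most that of the binomial law with parameters $s$ and $s/(p-1)$. Therefore
\[
1+\chi^2(Q,P_0)\le\Big(1+\frac{sp^{4\gamma^2}}{p-1}\Big)^s\le\exp(2p^{-\delta})\to1 .
\]

For the first term, we use the classical two-point argument. Let $m=\lfloor T^{1/(2\varsigma+1)}\rfloor$. Take $\tilde y$ independent of $\tilde x$, with unit variance, autocovariance $\gamma/\sqrt{mT}$ at lags $1\le|k|\le m$, and zero autocovariance beyond. The condition on $\psi$ holds because $m^{\varsigma+1/2}\le\sqrt T$. Here $\beta=0$ and $\Xi-1=2\gamma\sqrt{m/T}\sim T^{-\varsigma/(2\varsigma+1)}$. The covariance matrix is $I+A$, where $A$ has norm at most $1/2$ and $\mathrm{tr}(A^2)\le2\gamma^2$. By \eqref{eq:det}, $\chi^2\le e^{2\gamma^2}-1<1/4$.

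In both cases, Le Cam's bound exceeds $1/3$ for large $T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Assumption~\ref{as:data} (i) and (v), the eigenvalues of $\Sigma$ lie in $[1/D,D]$, and $|\beta|_2,|\theta|_2\le D^2$. So $I-\Sigma/D$ has norm at most $\varrho=1-D^{-2}$, and $\varrho^J\le1/T$. By Assumption~\ref{as:dim}, $T^{-1/2}\le\eps_N\le T^{-\delta/3}$ for large $T$. Put
\[
\eps_*=\eps_N^{(4\varsigma+1)/(2\varsigma+1)} .
\]
Population moments of series with estimated coefficients are computed with those coefficients held fixed. We write $C_D$ for constants that depend only on $D$. The constants in $\lesssim$ may also depend on $A$, $\varsigma$, and $K$.

\emph{Coupling and medians.} List all blocks in time order, and put the main sample last. There are $O(JR)$ of them. Consecutive ones are separated by at least $k$ dates, where $k\sim N/(J^2R)$ exceeds $\sqrt T$ for large $T$. Couple them successively with copies $Z^*$. Let $\mathcal C$ be the event that $|Z_t-Z_t^*|_2\le1/T$ at every date used. A given block violates this with probability at most $\beta^{\rm mix}_k$ under the Berbee coupling, and at most $T^2\tau_k\le k^4\tau_k$ under the $\tau$-coupling. By Assumption~\ref{as:data} (iv),
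\[
\Pr(\mathcal C^c)\lesssim JR/k\lesssim J^3R^2/N\to0 .
\]

Consider one coordinate of one median in Steps 1--3. Up to a known constant, the underlying statistic is either the sample mean of a product of two linear forms in $Z_t$, or $H_{\omega_l}$ applied to two such products. The coefficient vectors are determined by earlier folds. Let $\vartheta$ be the product of their Euclidean norms, and let $n$ be the block length. Put $M'=1$ for a mean and $M'=2^{l+1}$ for $H_{\omega_l}$. Note that $M'\le n$ for large $T$.

By Lemma~\ref{lem:block}, on $\mathcal C$ the errors on the $R$ blocks are dominated by variables that, given the earlier folds, are i.i.d.\ with mean at most $C_0\vartheta\sqrt{M'/n}$. Each exceeds four times this bound with probability at most $1/4$. By Hoeffding's inequality, half or more do so with probability at most $e^{-R/8}\le p^{-2}$. There are $O(p\log T)$ such medians. Hence, with probability tending to one uniformly over $\mathcal P$,
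\begin{equation}\label{eq:good}
\text{every median is within }4C_0\vartheta\sqrt{M'/n}\text{ of its population value.}
\end{equation}
The next three parts of the proof are deterministic consequences of \eqref{eq:good}. They use two properties of soft-thresholding. First, $S_h$ is $1$-Lipschitz for $|\cdot|_2$. Second, if $|z-g|_\infty\le h$, then in each coordinate
\begin{equation}\label{eq:soft}
|S_h(z)_j|\le|g_j|\qquad\text{and}\qquad|S_h(z)_j-g_j|\le|g_j|\wedge2h .
\end{equation}

\emph{Pilot estimators.} Suppose that $|b_{i-1}-\beta|_2\le D^2+1$, which is true for $i=1$. By \eqref{eq:good}, we have $f_i=\Sigma(\beta-b_{i-1})+\eta_i$ with $|\eta_i|_\infty\le C_D(J+1-i)\lambda_N\le h_i$, provided $A\geq C_D$. Then
\[
b_{i-1}+f_i/D=(\beta+\eta_i/D)+(I-\Sigma/D)(b_{i-1}-\beta).
\]
The Lipschitz property, \eqref{eq:soft}, and the sparsity of $\beta$ give
\[
|b_i-\beta|_2\le\varrho|b_{i-1}-\beta|_2+2\sqrt s\,h_i .
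\]
Iterating, $|b_i-\beta|_2\le D^2+2AD^2J\eps_N\le D^2+1$ for large $T$, which continues the induction. At the last step,
\[
|b_J-\beta|_2\le D^2/T+2A\eps_N\sum_{j\geq1}j\varrho^{j-1}\lesssim\eps_N .
\]
It follows that $|\hat\beta-\beta|_2\le|b_J-\beta|_2+\sqrt s\lambda_N\lesssim\eps_N$. On the support of $\beta$, the $\ell_1$ error is at most $\sqrt s|\hat\beta-\beta|_2$. Off the support it is at most $|b_J-\beta|_2^2/\lambda_N$, because $(|z|-h)_+\le z^2/h$. The same argument applies to $\hat\theta$. With $\Delta_1=\hat\beta-\beta$ and $\Delta_2=\theta-\hat\theta$, we obtain
\begin{equation}\label{eq:pilot}
|\Delta_i|_2\lesssim\eps_N,\qquad\lambda_N|\Delta_i|_1\lesssim\eps_N^2,\qquad i=1,2 .
\end{equation}
In particular, $|\hat\beta|_2,|\hat\theta|_2\le D^2+1$ for large $T$.

\emph{Gradients.} Put $g_{i,l}=L_{\omega_l}(F_i,\hat V)$ and $g_i=L(F_i,\hat V)=\sum_{l\geq0}g_{i,l}$. For any unit vector $a$, the series $a^\top F_i$ and $\hat V$ are bounded multiples of members of $\mathcal U$. Assumption~\ref{as:data} (ii) thus gives $|g_{i,l}|_2\le C_D2^{-l\varsigma}$. By \eqref{eq:good}, $|\tilde g_{i,l}-g_{i,l}|_\infty\le A2^{l/2}\lambda_N$ if $A\geq C_D$. Therefore \eqref{eq:soft} gives $|\hat g_i|_2\le C_D$. Together with \eqref{eq:pilot}, it also gives
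\begin{equation}\label{eq:grad}
|\Delta_i^\top(\hat g_i-g_i)|\lesssim\sum_{l\geq0}\big(\eps_N^22^{l/2}\wedge\eps_N2^{-l\varsigma}\big)+\eps_NT^{-\varsigma/2}\lesssim\eps_* .
\end{equation}
For the last inequality, split the sum at $2^l=\eps_N^{-2/(2\varsigma+1)}$. The term $\eps_NT^{-\varsigma/2}$ accounts for the omitted bands. It is at most $\eps_*$ because $\eps_N\geq T^{-1/2}$ and $\varsigma>1/2$.

\emph{Directions.} Suppose that the first $j-1$ iterations in Step 3 satisfy the hypothesis of Theorem~\ref{thm:inv}. Then $|w_i^{j-1}|_2\le D|\hat g_i|_2\le C_D$. By \eqref{eq:good}, $|q_i^j-\Sigma w_i^{j-1}|_\infty\le C_D\sqrt J\lambda_N\le\nu$ if $A\geq C_D$. By induction, the hypothesis holds for all $j\in[J]$. So $|\hat w_i|_2\le C_D$, and by \eqref{eq:pilot},
\[
|\Delta_i^\top(\hat g_i-\Sigma\hat w_i)|\lesssim J^{3/2}\eps_N^2+\eps_N/T\lesssim\eps_*,
\]
where we used $\eps_N\le T^{-\delta/3}$. Combining this with \eqref{eq:grad},
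\begin{equation}\label{eq:dir}
|\Delta_i^\top g_i-\hat w_i^\top\Sigma\Delta_i|\lesssim\eps_*,\qquad i=1,2 .
\end{equation}

\emph{The main sample.} The copy of the main sample is independent of all estimates from Steps 1--3. Let $U$ and $W$ be products of two linear forms whose coefficient vectors are functions of those estimates. Let $\vartheta$ be the product of the four norms. Lemma~\ref{lem:block}, the conditional Markov inequality, and Assumption~\ref{as:data} (ii) give
\begin{equation}\label{eq:main}
H(U,W)=L(U,W)+O_P(\vartheta\rho_M),\qquad|L(U,W)|\le D\vartheta .
\end{equation}
Taking $U=W=V$ proves that $\tilde\Xi-\Xi=O_P(\rho_M)$.

Next, $u_t=\hat u_t+x_t^\top\Delta_1$ and $v_t=\hat v_t+x_t^\top\Delta_2$, so
\[
V_t=\hat V_t+\Delta_1^\top F_{1,t}+\Delta_2^\top F_{2,t}+(x_t^\top\Delta_1)(x_t^\top\Delta_2).
\]
Each of the four terms is a product of two linear forms. Expand $H(V,V)$ by bilinearity and symmetry, and apply \eqref{eq:main} and \eqref{eq:pilot} to each term other than $H(\hat V,\hat V)$. This yields
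\begin{equation}\label{eq:expand}
\tilde\Xi=\hat\Xi+2\Delta_1^\top g_1+2\Delta_2^\top g_2+O_P(\eps_N\rho_M+\eps_N^2).
\end{equation}
Since $|g_i|_2\le C_D$, this proves that $\hat\Xi-\tilde\Xi=O_P(\eps_N)$.

Finally, $-\E F_{2,t}=\Sigma\Delta_1$ and $e_1-\E F_{1,t}=\Sigma\Delta_2$. The series $\hat w_1^\top F_{2,t}$ and $\hat w_2^\top F_{1,t}$ are products of linear forms with bounded coefficient vectors. The bound for sample means in Lemma~\ref{lem:block} therefore gives
\[
\check\Xi=\hat\Xi+2\hat w_1^\top\Sigma\Delta_1+2\hat w_2^\top\Sigma\Delta_2+O_P(T^{-1/2}).
\]
Subtracting \eqref{eq:expand} and using \eqref{eq:dir} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fn}]
By the union bound, we may take $p=1$. We have $\|\E(\xi_k|\mathcal M_0)\|_1\le\tau_k$. H\"older's inequality and interpolation between $L_1$ and $L_q$ give
\begin{equation}\label{eq:cov}
|\Cov(\xi_0,\xi_k)|\le\|\xi_0\|_q\|\E(\xi_k|\mathcal M_0)\|_{q/(q-1)}\lesssim\tau_k^{(q-2)/(q-1)},
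\end{equation}
which is summable. By enlarging $c_1$, we may assume that $z\geq C\sqrt T$ for a large constant $C$.

Cut $[T]$ into consecutive intervals $I_1,I_2,\dots$ of length $n=\lceil z^{(q-1)/(a+q-1)}\rceil$, the last of which may be shorter. Apply the $\tau$-coupling successively to the odd intervals, and separately to the even intervals. This gives variables $\xi_t^*$ with $\sum_t\E|\xi_t-\xi_t^*|\lesssim Tn^{-a}$. The vectors $Y_i=\sum_{t\in I_i}\xi_t^*\phi_t$ are centered, and those of the same parity are independent. By \eqref{eq:cov} and Minkowski's inequality,
\[
\sum_i\E|Y_i|_2^2\le\sum_i\sum_{t,t'\in I_i}|\Cov(\xi_t,\xi_{t'})|\lesssim T,\qquad\sum_i\E|Y_i|_2^q\lesssim\sum_i|I_i|^q\le Tn^{q-1}.
\]
Apply \eqref{eq:el} to each parity and Markov's inequality to the coupling error, each at level $z/3$. We get
\[
\Pr\Big(\Big|\sum_t\xi_t\phi_t\Big|_2>z\Big)\lesssim\exp(-c_2z^2/T)+Tn^{q-1}z^{-q}+Tn^{-a}z^{-1}.
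\]
By the choice of $n$, the last two terms are both of order $Tz^{-\kappa}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inv}]
Put $r^j=g-\Sigma w^j$ and $d_j=|S_{2j\nu}(r^j)|_2$. Then $d_j$ is the Euclidean distance from $r^j$ to the cube $[-2j\nu,2j\nu]^p$, and $d_0=|g|_2$. Let $h^j=S_{(2j-1)\nu}(g-q^j)$. Since $|g-q^j-r^{j-1}|_\infty\le\nu$,
\[
|h^j|_2\le d_{j-1}\qquad\text{and}\qquad|r^{j-1}-h^j|_\infty\le2j\nu .
\]
Now $r^j=(r^{j-1}-h^j)+(I-\Sigma/D)h^j$, and the first term lies in the cube. Hence $d_j\le\varrho|h^j|_2\le\varrho d_{j-1}$, and so $d_j\le\varrho^j|g|_2$. It follows that
\[
|w^J|_2\le D^{-1}\sum_{j\geq1}\varrho^{j-1}|g|_2=D|g|_2 .
\]
The second claim follows by writing $r^J$ as a point of the cube plus a vector of norm $d_J$.
\end{proof}

The last lemma is the classical error bound for a lag-window estimator, in a form that tolerates the coupling error.

\begin{lemma}\label{lem:block}
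Suppose that Assumption~\ref{as:data} (i)--(iii) hold. Let $I$ consist of $n\le T$ consecutive dates, and let $(Z_t^*)_{t\in I}$ have the law of $(Z_t)_{t\in I}$. Let $U,W\in\mathcal U$, and let $\omega:\Z\to[-1,1]$ vanish for $|k|>M$, where $1\le M\le n$. There are functions $Y_1,Y_2$ of $Z^*$ and of the coefficient vectors of $U,W$ such that, whenever $\max_{t\in I}|Z_t-Z_t^*|_2\le1/T$,
\[
|\bar U-\E U_0|\le Y_1\qquad\text{and}\qquad|H_\omega(U,W)-L_\omega(U,W)|\le Y_2 .
\]
They satisfy $\E Y_1\le C_0/\sqrt n$ and $\E Y_2\le C_0\sqrt{M/n}$, where $C_0$ depends only on $D$.
\end{lemma}

\begin{proof}
Suppose first that $Z=Z^*$. Subtracting the means of $U$ and $W$ changes neither error, so assume that both series are centered. By (ii), for any numbers $|c_t|\le c$,
\begin{equation}\label{eq:avg}
\Big\|\frac1n\sum_tc_tU_t\Big\|_2\le c\sqrt{D/n},
\end{equation}
and the same holds for $W$. This bounds the error of the sample mean.

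Put $Q=n^{-1}\sum_{t,t'}\omega(t'-t)U_tW_{t'}$. Then $|\E Q-L_\omega(U,W)|\le DM/n$. For the variance, use
\begin{align*}
\Cov(U_tW_{t'},U_rW_{r'})={}&\cum(U_t,W_{t'},U_r,W_{r'})+\Cov(U_t,U_r)\Cov(W_{t'},W_{r'})\\
&+\Cov(U_t,W_{r'})\Cov(W_{t'},U_r).
\end{align*}
By (ii) and (iii), $\Var(Q)\le D/n+2D^2(2M+1)/n$. The difference $H_\omega(U,W)-Q$ consists of three terms. Each is a product of two averages of the form \eqref{eq:avg}, one with $c=1$ and one with $c=2M+1$. So $\E|H_\omega(U,W)-Q|\le3(2M+1)D/n$. This proves the claim when $Z=Z^*$.

In general, let $U^*,W^*$ be the same products computed from $Z^*$. If $U_t=(a^\top Z_t)(b^\top Z_t)$, then
\[
|U_t-U_t^*|\le E_t/T,\qquad\text{where}\quad E_t=1+|a^\top Z_t^*|+|b^\top Z_t^*|.
\]
Define $E_t'$ similarly for $W$, and write $\|U\|_I^2=n^{-1}\sum_{t\in I}U_t^2$. The matrix $(\omega(t'-t))$ has operator norm at most $2M+1$, and demeaning is a contraction. Therefore
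\[
|H_\omega(U,W)-H_\omega(U^*,W^*)|\le\frac{2M+1}{T}\big(\|E\|_I\|W^*\|_I+\|U^*\|_I\|E'\|_I+\|E\|_I\|E'\|_I\big).
\]
Also $|\bar U-\bar U^*|\le\|E\|_I/T$. These two bounds depend only on $Z^*$ and the coefficient vectors. By (i), their expectations are $O(M/T)$ and $O(1/T)$. Adding them to the errors computed from $Z^*$ defines $Y_2$ and $Y_1$.
\end{proof}

\end{document}
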